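# The Optimal Nyström Sample Size for Spectral Preconditioning in Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative solvers for kernel models are slowed down by the largest eigenvalues of the covariance operator. A spectral preconditioner flattens the top $q$ of them, and in practice it is computed from a Nyström subsample of $s$ of the $n$ training points. Abedsoltan, Pandit, Rademacher and Belkin proved that subsampling increases the condition number by a factor of at most $1+\varepsilon$, with probability $1-\delta$, once $s\gtrsim C^4\varepsilon^{-4}\log^4(n)\log(4/\delta)$. Here $C$ is the supremum of the kernel's diagonal divided by the $q$-th population eigenvalue.

We show that the worst-case sample size is $\Theta(C\varepsilon^{-2}\log(C/\delta))$, with no dependence on $n$. For strictly positive definite kernels and atomless data we also find the leading constant. As $\varepsilon\to0$ and $C\to\infty$, a sample of size $(4+o(1))\,C\varepsilon^{-2}\log(C^2/\delta)$ suffices for every $q$, and the constant $4$ cannot be lowered, even for the Gaussian kernel on the line. With bounded eigenfunctions and polynomial or exponential spectral decay, $O(q\varepsilon^{-2}\log(q/\delta))$ samples suffice.

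## 1 INTRODUCTION

**Table 1.** Sample size for $\kappa_{s,q}\le(1+\varepsilon)\kappa_q$ with probability $1-\delta$, where $C=C_{K,q}$ is defined in (4). The last column assumes eigenvalues $\lambda_j^*\asymp j^{-\alpha}$, uniformly bounded eigenfunctions and constant $\delta$. Storage and setup time are $O(qs)$ and $O(qs^2)$.

| Result | General kernel | Power-law spectrum |
|---|---|---|
| Abedsoltan et al. (2024a) | $O(C^4\varepsilon^{-4}\log^4 n\,\log(4/\delta))$ | $O(q^{4\alpha}\varepsilon^{-4}\log^4n)$ |
| Theorem 1 | $O(C\varepsilon^{-2}\log(C/\delta))$ | $O(q\varepsilon^{-2}\log q)$ |
| Theorem 2 (worst case) | $\Omega(C\varepsilon^{-2}\log(C/\delta))$ | |

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $n,\ s$ | sizes of the training set and of the subsample |
| $q$ | preconditioner level |
| $\kappa_1,\ \kappa_q,\ \kappa_{s,q}$ | condition number with no, exact and subsampled preconditioner |
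| $\lambda_j^*,\ \lambda_j,\ \lambda_j'$ | population, training set and subsample eigenvalues |

Kernel machines are used both as predictors and as models of wide neural networks (Jacot et al., 2018). On large datasets they are trained by preconditioned iterative methods such as Falkon (Rudi et al., 2017) and EigenPro (Ma and Belkin, 2017, 2019).

Given data $(x_i,y_i)_{i\le n}$ and a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, training amounts to solving

$$\min_{f\in\mathcal H_K}\ \mathsf L(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2. \tag{1}$$

The Hessian of $\mathsf L$ is the empirical covariance operator $\mathcal K$. The iteration count of gradient descent (GD) scales with $\kappa_1=\kappa(\mathcal K)$, where $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue.

**Spectral preconditioning.** Preconditioned gradient descent (PGD) multiplies the gradient by an operator $\mathcal P_q$ that lowers the top $q$ eigenvalues of $\mathcal K$ to $\lambda_q$. The condition number drops to $\kappa_q=\kappa_1\lambda_q/\lambda_1$. Building $\mathcal P_q$ requires eigenvectors of the full $n\times n$ kernel matrix.

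**Nyström approximation.** Ma and Belkin (2019) build the same operator from $s$ training points. We call the result $\mathcal P_{s,q}$, the iteration nPGD, and its condition number $\kappa_{s,q}$. A closely related thresholded, subsampled Hessian appears in Erdogdu and Montanari (2015). Abedsoltan et al. (2024a) asked how large $s$ must be for $\kappa_{s,q}$ to approach $\kappa_q$, and proved the first row of Table 1. Later work on EigenPro relies on that bound (Abedsoltan et al., 2024b), and we know of no improvement to it.

More is known about approximating the regularized operator $\mathcal K+\lambda\mathcal I$. There the sample size is governed by ridge leverage scores (Bach, 2013; Rudi et al., 2015; Li et al., 2020; Frangella et al., 2024), and sketched preconditioners are analyzed by Frangella et al. (2023). The spectral preconditioner involves $\max\{x,\lambda\}$ in place of $x+\lambda$. These functions differ by a factor of up to two, so a direct use of the regularized bounds gives only $\kappa_{s,q}=O(\kappa_q)$. Moreover, $\max\{x,\lambda\}$ is not operator Lipschitz (Kato, 1973). This is the origin of the $\log n$ factors in Abedsoltan et al. (2024a).

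### 1.1 Main contribution

We determine the worst-case sample size for the preconditioner and sampling model of Abedsoltan et al. (2024a).

* Theorem 1 removes the dependence on $n$, lowers $\varepsilon^{-4}$ to $\varepsilon^{-2}$, and lowers $C^4$ to $C\log C$ or less. It needs no eigengap, and it controls every eigenvalue of the preconditioned operator in relative error.
* Theorem 2 gives a lower bound of the same order in $C$, $\varepsilon$ and $\delta$, for each level $q\ge2$.
* In the worst case over $q$, the two bounds have the same leading constant (Corollary 1).

The proof avoids comparing $\mathcal P_{s,q}$ with $\mathcal P_q$. We show that the small eigenvalues of the preconditioned operator move only to second order, and that the largest one is controlled by two Rayleigh quotients. To first order, the loss in condition number is then at most the spread of a single finite random matrix.

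**Organization:** Sections 2 and 3 fix the tools and the setting, and Section 4 states the results. Section 5 proves the upper bound, using a deterministic lemma established in Section 6. Section 7 proves the lower bound.

## 2 PRELIMINARIES

**Notation:** The kernel $K:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is symmetric, continuous and bounded, with positive semidefinite Gram matrices. It is *strictly* positive definite if Gram matrices of distinct points are invertible. We write $K_x=K(x,\cdot)$. The operator $f\otimes f$ maps $g$ to $\langle f,g\rangle f$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. Eigenvalues are listed in non-increasing order and padded with zeros. The *spread* of a symmetric matrix is its largest eigenvalue minus its smallest.

**Eigenvalue thresholding:** Following Abedsoltan et al. (2024a), let $h_\alpha(x)=\max\{x,\alpha\}$, applied to self-adjoint operators by functional calculus. We write $\mathbf 1(\mathcal A\le t)$, and similarly for other intervals, for the spectral projectors of $\mathcal A$.

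**Matrix concentration:** Let $X_i$ be independent, centered, symmetric $m\times m$ matrices with $\|X_i\|\le B$ and $\sum_i\mathbb EX_i^2\preceq V$. Put $v=\|V\|$. Then

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le m\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big) \tag{2}$$

for $t>0$ (Tropp, 2012, Theorem 1.4). If $t\ge\sqrt v+B/3$, the factor $m$ can be replaced by $4\operatorname{tr}(V)/v$ (Tropp, 2015, Theorem 7.7.1, following Minsker).

## 3 PROBLEM SETUP

Let $x_1,\dots,x_n$ be i.i.d. with law $\rho$. The subsample consists of $s$ distinct indices chosen independently of the data. After conditioning on the indices and relabeling, we may assume that it is $x_1,\dots,x_s$. Define

$$\mathcal T=\int K_x\otimes K_x\,\rho(dx),\qquad \mathcal K=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad \mathcal K'=\frac1s\sum_{i=1}^sK_{x_i}\otimes K_{x_i},$$

with eigenpairs $(\lambda_j^*,\psi_j^*)$, $(\lambda_j,\psi_j)$ and $(\lambda_j',\psi_j')$. When $\lambda_q,\lambda_q'>0$, the two preconditioners are

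$$\mathcal P_q=\lambda_q\,h_{\lambda_q}(\mathcal K)^{-1},\qquad \mathcal P_{s,q}=\lambda_q'\,h_{\lambda_q'}(\mathcal K')^{-1}=\mathcal I-\sum_{j<q}\Big(1-\frac{\lambda_q'}{\lambda_j'}\Big)\psi_j'\otimes\psi_j'. \tag{3}$$

Fix $q$ with $\lambda_q^*>0$ and let $\mathcal W=h_{\lambda_q^*}(\mathcal T)$. Our bounds involve

$$D_q=\sum_j\min\Big\{\frac{\lambda_j^*}{\lambda_q^*},1\Big\},\qquad L_q=\operatorname*{ess\,sup}_{x\sim\rho}\langle K_x,\mathcal W^{-1}K_x\rangle,\qquad C_{K,q}=\frac{\sup_xK(x,x)}{\lambda_q^*}. \tag{4}$$

Since $D_q=\mathbb E\langle K_x,\mathcal W^{-1}K_x\rangle$ and $\mathcal W\succeq\lambda_q^*\mathcal I$, we have

$$q\le D_q\le L_q\le C_{K,q}. \tag{5}$$

Up to a factor of two, $D_q$ and $L_q$ are the usual effective dimension and maximal ridge leverage at regularization $\lambda_q^*$.

### 3.1 Gradient descent and preconditioning

Let $r=\operatorname{rank}\mathcal K$. The eigenvalues of $\mathcal P_q\mathcal K$ are $\bar\lambda_j=\min\{\lambda_j,\lambda_q\}$. Denote those of $\mathcal P_{s,q}^{1/2}\mathcal K\mathcal P_{s,q}^{1/2}$ by $\nu_j$. Both operators have rank $r$, and

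$$\kappa_q=\lambda_q/\lambda_r,\qquad \kappa_{s,q}=\nu_1/\nu_r.$$

Let $f^*$ solve (1). The nPGD step $f\mapsto f-\nu_1^{-1}\mathcal P_{s,q}\nabla\mathsf L(f)$ multiplies $\mathcal K^{1/2}(f-f^*)$ by $\mathcal I-\nu_1^{-1}\mathcal K^{1/2}\mathcal P_{s,q}\mathcal K^{1/2}$. It therefore multiplies the excess loss by at most $(1-1/\kappa_{s,q})^2$.

Subsampling never improves the condition number.

**Proposition 1.** *If $\lambda_q,\lambda_q'>0$, then $\nu_j\le\lambda_j$ for all $j$, and $\kappa_{s,q}/\kappa_q\ge\nu_1/\lambda_q\ge1$.*

*Proof.* The $\nu_j$ are also the eigenvalues of $\mathcal K^{1/2}\mathcal P_{s,q}\mathcal K^{1/2}\preceq\mathcal K$. So $\nu_j\le\lambda_j$, and the case $j=r$ gives $\kappa_{s,q}/\kappa_q\ge\nu_1/\lambda_q$. Some unit vector $f\in\operatorname{span}(\psi_1,\dots,\psi_q)$ is orthogonal to $\psi_1',\dots,\psi_{q-1}'$. It is fixed by $\mathcal P_{s,q}^{1/2}$, so $\nu_1\ge\langle f,\mathcal Kf\rangle\ge\lambda_q$. ∎

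## 4 MAIN RESULT

**Theorem 1.** *There is a universal constant $c$ with the following property. Let $\lambda_q^*>0$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $n\ge s$.*

*(a) If*

$$s\ge\frac{c\,L_q}{\varepsilon^2}\log\frac{8D_q^2}{\delta},$$

*then with probability at least $1-\delta$ both preconditioners are defined, $|\nu_j-\bar\lambda_j|\le\varepsilon\bar\lambda_j$ for every $j$, and*

$$\kappa_q\le\kappa_{s,q}\le(1+\varepsilon)\kappa_q. \tag{6}$$

*(b) If $K$ is strictly positive definite and $\rho$ has no atoms, then (6) holds with probability at least $1-\delta$ as soon as*

$$s\ge\frac{(4+c\varepsilon)\,L_q}{\varepsilon^2}\log\frac{8D_q^2}{\delta}. \tag{7}$$

*For arbitrary $K$ and $\rho$, condition (7) ensures that with probability at least $1-\delta$, either (6) holds or $\kappa_q<2$.*

By (5), both $L_q$ and $D_q$ may be replaced by $C_{K,q}$. Part (a) thus implies the main theorem of Abedsoltan et al. (2024a), up to the values of the universal constants. The proof gives $c=4\cdot10^6$, which we have not tried to optimize.

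For the lower bound, put $y_\delta(t)=\max\{\sqrt{\log(t^2/\delta)}-3,\,0\}$.

**Theorem 2.** *Let $q\ge2$, $C>4q$, $0<\varepsilon\le1/8$ and $0<\delta\le1/50$, and set*

$$s_0=\frac{C-2}{(1+2\varepsilon)^2\,\varepsilon^2}\big(y_\delta(q)+y_\delta(C)\big)^2.$$

*For the kernel $K(x,x')=e^{-(x-x')^2}$ on $\mathbb R$, there is a distribution $\rho$ with a density and with $C_{K,q}\le C$ such that, for all sufficiently large $n$ and every integer $s$ with $q\le s<s_0$,*

$$\mathbb P\big(\kappa_{s,q}>(1+\varepsilon)\kappa_q\big)>\delta.$$

To compare the theorems, let $s^*=s^*(q,C,\varepsilon,\delta)$ be the least integer $s^*\ge q$ such that (6) holds with probability at least $1-\delta$ for all $n\ge s\ge s^*$, all strictly positive definite $K$, and all atomless $\rho$ with $C_{K,q}\le C$.

**Corollary 1.** *For parameters as in Theorem 2 with $C\ge20$,*

$$s^*=\Theta\big(C\varepsilon^{-2}\log(C/\delta)\big),$$

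*with universal implied constants. If moreover $\varepsilon\to0$, $C\to\infty$ and $\log(C/q)=o(\log(C/\delta))$, for instance if $q=\lfloor C/5\rfloor$, then*

$$s^*=(4+o(1))\,\frac{C}{\varepsilon^2}\log\frac{C^2}{\delta}.$$

*Proof.* The upper bounds follow from (5) and (7). Theorem 2 gives $s^*\ge s_0$. For $C\ge20$ we have $\sqrt{\log(C^2/\delta)}>3.14$, so $y_\delta(C)\ge0.04\sqrt{\log(C^2/\delta)}$. In the stated limit, both $y_\delta(q)$ and $y_\delta(C)$ equal $(1-o(1))\sqrt{\log(C^2/\delta)}$. ∎

### 4.1 Speed-up of nPGD over GD

An nPGD step costs $O(n^2+sn+sq)$, against $O(n^2)$ for GD. For $s\ll n$ the speed-up is therefore measured by $\kappa_1/\kappa_{s,q}$. By (6), this ratio is at least $\lambda_1/((1+\varepsilon)\lambda_q)$. The storage and setup time needed to obtain it no longer grow with $n$.

Theorem 1 also allows much higher levels $q$. Let $e_j=\psi_j^*/\sqrt{\lambda_j^*}$, for $\lambda_j^*>0$, be the eigenfunctions normalized in $L^2(\rho)$. Then

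$$L_q=\operatorname*{ess\,sup}_x\sum_j\min\{\lambda_j^*/\lambda_q^*,1\}\,e_j(x)^2.$$

If the $e_j$ are uniformly bounded, as for a rotation-invariant kernel with uniform data on a circle, then $L_q=O(D_q)$. If also $\lambda_j^*\asymp j^{-\alpha}$ with $\alpha>1$, or $\lambda_j^*\asymp e^{-\alpha j}$ with $\alpha>0$, then $D_q=O(q)$. In both cases

$$s=O\big(q\,\varepsilon^{-2}\log(q/\delta)\big)$$

suffices. For fixed $\varepsilon$ and $\delta$, this is within a logarithm of the $q$ points needed to define $\mathcal P_{s,q}$ at all. The earlier bound grows like $q^{4\alpha}$ and $e^{4\alpha q}$, respectively.

## 5 PROOF OF MAIN RESULT

Rescaling $K$ does not affect the statement, so we assume $\lambda_q^*=1$. Let

$$\mathcal Z=\mathcal W^{-1/2}(\mathcal K'-\mathcal K)\mathcal W^{-1/2},\qquad \mathcal Q=\mathbf 1(\mathcal T>1/2). \tag{8}$$

Let $Z$ be the matrix of $\mathcal Q\mathcal Z\mathcal Q$ on the range of $\mathcal Q$, and let $\omega$ be its spread.

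The argument has three parts. (i) Proposition 2 shows that $\mathcal K$ and $\mathcal K'$ are within $\eta\mathcal W$ of $\mathcal T$ for a small $\eta$. (ii) Proposition 3 bounds $\omega$ with a sharp constant. (iii) Lemma 1, proved in Section 6, turns these into $\kappa_{s,q}/\kappa_q\le1+\omega+O(\eta^2)$ when $\kappa_q\ge2$.

Write $L=L_q$, $D=D_q$, and

$$\ell=\log(8D^2/\delta),\qquad \eta=2\sqrt{L\ell/s}.$$

The vectors $\phi_i=\mathcal W^{-1/2}K_{x_i}$ satisfy $\|\phi_i\|^2\le L$ almost surely. Their second moment $\Sigma=\mathbb E\,\phi_i\otimes\phi_i=\mathcal W^{-1}\mathcal T$ has norm $1$ and trace $D$.

The first step is the standard ridge leverage argument (compare Rudi et al., 2015), with $\mathcal W$ in place of $\mathcal T+\lambda\mathcal I$.

**Proposition 2.** *If $\eta\le10^{-3}$, then with probability at least $1-\delta/2$,*

$$-\eta\mathcal W\preceq\mathcal K-\mathcal T\preceq\eta\mathcal W\qquad\text{and}\qquad-\eta\mathcal W\preceq\mathcal K'-\mathcal T\preceq\eta\mathcal W. \tag{9}$$

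*Proof.* Fix $k\in\{s,n\}$ and let $X_i=(\phi_i\otimes\phi_i-\Sigma)/k$ for $i\le k$. Then $\|X_i\|\le L/k$ and $\sum_i\mathbb EX_i^2\preceq(L/k)\Sigma$.

The same bounds hold after projecting the $\phi_i$ onto a finite-dimensional subspace containing $\psi_1^*$. The compression of $\Sigma$ then has norm $1$ and trace at most $D$. Since $\eta\ge\sqrt{L/k}+L/(3k)$, the trace form of (2) applies to both signs of the compressed sum. Letting the subspaces increase to the whole space gives

$$\mathbb P\Big(\Big\|\sum_{i\le k}X_i\Big\|>\eta\Big)\le8D\exp\Big(-\frac{k\eta^2}{2L(1+\eta/3)}\Big)\le8De^{-1.9\ell}\le\frac\delta4.$$

A union bound over the two values of $k$ finishes the proof. ∎

Bounding the two extreme eigenvalues of $Z$ separately would double the coefficient of $\log(1/\delta)$ in (7). We treat them together, using the classical fact that the spread is the top eigenvalue of a Kronecker difference.

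**Proposition 3.** *With probability at least $1-\delta/2$,*

$$\omega\le2\sqrt{L\ell\Big(\frac1s-\frac1n\Big)}+\frac{4L\ell}{3s}.$$

*Proof.* The rank $m$ of $\mathcal Q$ is at most $2D$. Let $Y_i$ be the $m\times m$ matrix of $\mathcal Q\phi_i\otimes\mathcal Q\phi_i$. Then $Z=\sum_{i\le n}\gamma_iY_i$, where $\gamma_i=1/s-1/n$ for $i\le s$ and $\gamma_i=-1/n$ otherwise. These weights satisfy

$$\sum_i\gamma_i=0,\qquad\sum_i\gamma_i^2=\frac1s-\frac1n,\qquad|\gamma_i|\le\frac1s.$$

Write $\boxtimes$ for the Kronecker product, and let $G_i=Y_i\boxtimes I-I\boxtimes Y_i$. The $G_i$ are i.i.d., so

$$\omega=\lambda_{\max}(Z\boxtimes I-I\boxtimes Z)=\lambda_{\max}\Big(\sum_i\gamma_i(G_i-\mathbb EG_i)\Big).$$

We have $\|G_i\|\le L$. Since $Y_i\boxtimes Y_i\succeq0$ and $Y_i^2\preceq LY_i$,

$$G_i^2=Y_i^2\boxtimes I+I\boxtimes Y_i^2-2Y_i\boxtimes Y_i\preceq L\,(Y_i\boxtimes I+I\boxtimes Y_i).$$

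As $\mathbb EY_i\preceq I$, it follows that $\mathbb E(G_i-\mathbb EG_i)^2\preceq2LI$. Apply (2) in dimension $m^2$ with $v=2L(1/s-1/n)$, $B=2L/s$ and $t=\sqrt{2v\ell}+2B\ell/3$. The failure probability is at most $m^2e^{-\ell}\le\delta/2$. ∎

*Proof of Theorem 1.* Take $c=4\cdot10^6$. In both parts $s\ge cL\ell$, so $\eta\le10^{-3}$. We work on the intersection of the events in Propositions 2 and 3, where Lemma 1 applies. The left inequality of (6) is Proposition 1.

(a) Here $\eta\le\varepsilon/1000$. Lemma 1(i) gives the claim about all eigenvalues, and also

$$\frac{\kappa_{s,q}}{\kappa_q}\le\frac{1+15\eta}{1-15\eta}\le1+\varepsilon.$$

(b) If $\kappa_q\ge2$, then Lemma 1(ii) and Proposition 3 give

$$\frac{\kappa_{s,q}}{\kappa_q}\le1+2\sqrt{L\ell\Big(\frac1s-\frac1n\Big)}+7000\,\frac{L\ell}{s}. \tag{10}$$

Put $x=\sqrt{L\ell/s}$. Condition (7) implies $\varepsilon^2\ge4x^2+14000\,\varepsilon x^2$. Hence $\varepsilon\ge7000x^2$ and $(\varepsilon-7000x^2)^2\ge4x^2$. So $2x+7000x^2\le\varepsilon$, and (10) implies (6).

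It remains to show that $\kappa_q\ge2$ when $K$ is strictly positive definite and $\rho$ has no atoms. In that case $r=n$ almost surely. By (9),

$$\mathcal W\preceq\mathcal T+\mathcal I\preceq\mathcal K+\mathcal I+\eta\mathcal W.$$

Thus $\mathcal W^{-1}\succeq(1-\eta)(\mathcal K+\mathcal I)^{-1}$, and

$$L\ge\frac1n\sum_i\|\phi_i\|^2=\operatorname{tr}(\mathcal W^{-1}\mathcal K)\ge(1-\eta)\sum_{j=1}^n\frac{\lambda_j}{1+\lambda_j}.$$

If $\kappa_q<2$, then $\lambda_n>\lambda_q/2\ge(1-\eta)/2$ by Lemma 1. The right side would then exceed $n/4$, contradicting $n\ge s\ge cL$. ∎

## 6 FROM COVARIANCE ERROR TO CONDITION NUMBER

This section is deterministic and makes no use of the kernel structure. We keep the notation of Section 3 and of (8).

**Lemma 1.** *Let $\mathcal T,\mathcal K,\mathcal K'$ be positive semidefinite operators on a separable Hilbert space, with $\mathcal T$ compact and $\mathcal K,\mathcal K'$ of finite rank. Suppose that $\lambda_q^*=1$ and that (9) holds with $\mathcal W=h_1(\mathcal T)$ and $0<\eta\le10^{-3}$. Then $\lambda_q,\lambda_q'\in[1-\eta,1+\eta]$, and:*

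*(i) $|\nu_j-\bar\lambda_j|\le15\eta\bar\lambda_j$ for every $j$;*

*(ii) if $\kappa_q\ge2$, then $\kappa_{s,q}/\kappa_q\le1+\omega+1700\eta^2$.*

Assume the hypotheses of Lemma 1 throughout the section. The operators $\mathcal T\pm\eta\mathcal W$ are increasing functions of $\mathcal T$. So (9) and the min–max principle give

$$|\lambda_j-\lambda_j^*|\le\eta\quad\text{and}\quad|\lambda_j'-\lambda_j^*|\le\eta\qquad(j\ge q). \tag{11}$$

In particular $\lambda_q,\lambda_q'\in[1-\eta,1+\eta]$. Define

$$\mathcal M=h_{\lambda_q'}(\mathcal K'),\qquad\mathcal S=\mathcal M^{-1/2}\mathcal K\mathcal M^{-1/2},\qquad\mathcal S'=\mathcal M^{-1/2}\mathcal K'\mathcal M^{-1/2}.$$

By (3), the eigenvalues of $\mathcal S$ are $\mu_j=\nu_j/\lambda_q'$. Those of $\mathcal S'$ are $\min\{\lambda_j'/\lambda_q',1\}$. We begin with additive estimates.

**Lemma 2.** *We have $\frac49\mathcal W\preceq\mathcal M\preceq\frac94\mathcal W$ and $\|\mathcal S-\mathcal S'\|\le4.5\eta$. Moreover, $|\mu_1-1|\le4.5\eta$, and $|\nu_j-\bar\lambda_j|\le7\eta$ for all $j$.*

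*Proof.* Since $\mathcal T\preceq\mathcal W$ and $\mathcal I\preceq\mathcal W$,

$$\mathcal M\preceq\mathcal K'+\lambda_q'\mathcal I\preceq2(1+\eta)\mathcal W.$$

Since $\mathcal W\preceq\mathcal T+\mathcal I$,

$$(1-\eta)\mathcal W\preceq\mathcal K'+\mathcal I\preceq\Big(1+\frac1{1-\eta}\Big)\mathcal M.$$

These prove the first claim. Then $\pm(\mathcal K-\mathcal K')\preceq2\eta\mathcal W\preceq4.5\eta\mathcal M$ proves the second.

Weyl's inequality now gives $|\mu_1-1|\le4.5\eta$ and $|\nu_j-\lambda'_{\max\{j,q\}}|\le4.5\eta\lambda_q'\le5\eta$. Finally, $\bar\lambda_j=\lambda_{\max\{j,q\}}$, which is within $2\eta$ of $\lambda'_{\max\{j,q\}}$ by (11). ∎

An additive bound says nothing about very small eigenvalues. The next lemma shows that their relative error is of second order. It and Lemma 4 use the argument behind the $\sin\theta$ theorem of Davis and Kahan (1970).

**Lemma 3.** *If $0<\lambda_j\le\lambda_q/2$, then $(1-100\eta^2)\lambda_j\le\nu_j\le\lambda_j$.*

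*Proof.* The upper bound is Proposition 1, and it gives $\mu_j\le\lambda_j/\lambda_q'\le0.55$.

Let $U$ be the orthogonal complement of the top $j-1$ eigenvectors of $\mathcal S$. It is invariant under $\mathcal S$, and $0\preceq\mathcal S\preceq\mu_j\mathcal I$ on $U$. Every $g\in U$ can therefore be written as $g=(\mathcal I-\mathcal S)u$ with $\|u\|\le\|g\|/0.45$.

Let $\Pi$ project onto $\operatorname{span}(\psi_1',\dots,\psi_{q-1}')$. Since $\Pi\mathcal S'=\Pi$,

$$\|\Pi g\|=\|\Pi(\mathcal S'-\mathcal S)u\|\le10\eta\|g\|.$$

The operator $\mathcal M$ commutes with $\Pi$ and equals $\lambda_q'\mathcal I$ on the range of $\mathcal I-\Pi$. So $f=\mathcal M^{-1/2}g$ satisfies

$$\|f\|^2\ge(1-100\eta^2)\|g\|^2/\lambda_q',\qquad\langle f,\mathcal Kf\rangle=\langle g,\mathcal Sg\rangle\le\mu_j\|g\|^2.$$

These vectors $f$ form a subspace of codimension $j-1$. The min–max principle gives $\lambda_j\le\nu_j/(1-100\eta^2)$. ∎

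For the largest eigenvalue we study the quotient

$$\Gamma(f)=\frac{\langle f,\mathcal K'f\rangle}{\langle f,\mathcal Kf\rangle}$$

on vectors for which thresholding $\mathcal K'$ has little effect.

**Lemma 4.** *Suppose that $\|\mathcal W^{1/2}f\|=1$ and $\|(\mathcal M-\mathcal K')f\|\le14\eta$. Then $\Gamma(f)$ is positive and finite, and some unit vector $u$ in the range of $\mathcal Q$ satisfies*

$$|\log\Gamma(f)-\langle u,\mathcal Zu\rangle|\le770\eta^2.$$

*Proof.* For $0<t\le1$, let $E_t=\mathbf 1(\mathcal T\le1-t)$. We first show that

$$\|E_tf\|\le\min\{1,\,61\eta/t\}. \tag{12}$$

Since $\|f\|\le1$, we may assume $t\ge4\eta$. Let $\Pi_t=\mathbf 1(\mathcal K'\ge1-t/2)$. On the range of $\mathcal I-\Pi_t$, the operator $\mathcal M-\mathcal K'$ is at least $\lambda_q'-1+t/2\ge t/4$. It also commutes with $\Pi_t$, so

$$\|(\mathcal I-\Pi_t)f\|\le56\eta/t.$$

Next let $X=E_t\Pi_t\mathcal M^{-1/2}$. Because $E_t=E_t\mathcal W^{-1/2}$,

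$$X\mathcal K'-\mathcal TX=E_t\big[\mathcal W^{-1/2}(\mathcal K'-\mathcal T)\mathcal W^{-1/2}\big]\big[\mathcal W^{1/2}\mathcal M^{-1/2}\big]\Pi_t.$$

By (9) and Lemma 2, the right side has norm at most $1.5\eta$. From $X=X\Pi_t$ we get $\|X\mathcal K'\|\ge(1-t/2)\|X\|$. From $X=E_tX$ we get $\|\mathcal TX\|\le(1-t)\|X\|$. Hence $\|X\|\le3\eta/t$, and

$$\|E_t\Pi_tf\|\le\|X\|\,\|\mathcal M^{1/2}f\|\le4.5\eta/t.$$

Adding the two estimates proves (12).

Since $\mathcal W-\mathcal T=\int_0^1E_t\,dt$, inequality (12) yields

$$0\le1-\langle f,\mathcal Tf\rangle=\int_0^1\|E_tf\|^2dt\le122\eta.$$

By (9), both $\langle f,\mathcal Kf\rangle$ and $\langle f,\mathcal K'f\rangle$ lie in $[1-123\eta,1+\eta]$. Their difference is $\langle g,\mathcal Zg\rangle$, where $g=\mathcal W^{1/2}f$ is a unit vector. By the mean value theorem, $\log\Gamma(f)=\langle g,\mathcal Zg\rangle/\xi$ for some $\xi$ in that interval. As $\|\mathcal Z\|\le2\eta$ and $|1/\xi-1|\le141\eta$,

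$$|\log\Gamma(f)-\langle g,\mathcal Zg\rangle|\le282\eta^2.$$

Finally, $\|(\mathcal I-\mathcal Q)g\|=\|E_{1/2}f\|\le122\eta<1$. Put $u=\mathcal Qg/\|\mathcal Qg\|$. The trace norm of $g\otimes g-u\otimes u$ is twice the sine of the angle between $g$ and $u$, which is $2\|(\mathcal I-\mathcal Q)g\|$. So

$$|\langle g,\mathcal Zg\rangle-\langle u,\mathcal Zu\rangle|\le2\eta\cdot244\eta=488\eta^2.$$

The last two displays give the claim. ∎

*Proof of Lemma 1.* (i) If $\lambda_j=0$, then $\nu_j=0$. If $0<\lambda_j\le\lambda_q/2$, use Lemma 3. Otherwise $\bar\lambda_j\ge(1-\eta)/2$, and Lemma 2 gives $|\nu_j-\bar\lambda_j|\le7\eta\le15\eta\bar\lambda_j$.

(ii) We bound the two factors of $\nu_1/\lambda_q=(\lambda_q'/\lambda_q)\,\mu_1$ separately.

Choose $f_1\in\operatorname{span}(\psi_1',\dots,\psi_q')$ orthogonal to $\psi_1,\dots,\psi_{q-1}$, with $\|\mathcal W^{1/2}f_1\|=1$. Then $(\mathcal M-\mathcal K')f_1=0$, so Lemma 4 applies to $f_1$. Also $\langle f_1,\mathcal K'f_1\rangle\ge\lambda_q'\|f_1\|^2$ and $\langle f_1,\mathcal Kf_1\rangle\le\lambda_q\|f_1\|^2$. Therefore

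$$\lambda_q'/\lambda_q\le\Gamma(f_1).$$

Next let $g$ be a top eigenvector of $\mathcal S$, scaled so that $f_2=\mathcal M^{-1/2}g$ has $\|\mathcal W^{1/2}f_2\|=1$. Lemma 2 gives $\|g\|\le1.5$. On the range of $\mathcal I-\mathcal S'$ we have $\mathcal M=\lambda_q'\mathcal I$, so

$$(\mathcal M-\mathcal K')f_2=\sqrt{\lambda_q'}\,(\mathcal I-\mathcal S')g=\sqrt{\lambda_q'}\,\big[(1-\mu_1)g+(\mathcal S-\mathcal S')g\big].$$

By Lemma 2 this has norm at most $13.5\eta\sqrt{1+\eta}\le14\eta$, so Lemma 4 applies to $f_2$ as well. Since $\mathcal M\succeq\mathcal K'$,

$$\mu_1=\frac{\langle f_2,\mathcal Kf_2\rangle}{\langle f_2,\mathcal Mf_2\rangle}\le\frac1{\Gamma(f_2)}.$$

Let $u_1,u_2$ be the unit vectors that Lemma 4 provides for $f_1,f_2$. Then

$$\log\frac{\nu_1}{\lambda_q}\le\langle u_1,\mathcal Zu_1\rangle-\langle u_2,\mathcal Zu_2\rangle+1540\eta^2\le\omega+1540\eta^2.$$

The assumption $\kappa_q\ge2$ means $\lambda_r\le\lambda_q/2$, so Lemma 3 gives $\log(\lambda_r/\nu_r)\le101\eta^2$. Thus $\kappa_{s,q}/\kappa_q\le e^x$ with $x=\omega+1641\eta^2$. Since $\omega\le4\eta$, we have $0\le x\le6\eta$, and

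$$e^x\le1+x+x^2\le1+\omega+1700\eta^2.\qquad∎$$

## 7 PROOF OF THE LOWER BOUND

We refine the balls-in-bins example commonly used to show that matrix concentration needs a logarithm (see Tropp, 2015). The data lie in well-separated clusters, of which $q-1$ are slightly heavier than the rest. The preconditioner fails when a heavy cluster is undersampled and a light one is oversampled.

Fix parameters as in Theorem 2, and let $p=1/C$ and $p_h=(1+2\varepsilon)p$. Define a distribution $(p_j)$ on finitely many positive integer labels. It has:

* $q-1$ *heavy* labels, each of mass $p_h$;
* $m=\lfloor C-(1+2\varepsilon)(q-1)\rfloor\ge C/2$ *light* labels, each of mass $p$;
* one more label carrying the remaining mass, which is less than $p$.

Draw $s$ labels independently. Let $N_-$ be the smallest count of a heavy label, and $N_+$ the largest count of a light label. Call the draw *bad* if

$$N_-=0\qquad\text{or}\qquad(1+2\varepsilon)N_+>(1+\varepsilon)N_-.$$

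**Lemma 5.** *If $q\le s<s_0$, the draw is bad with probability greater than $\delta$.*

We use two published facts.

First, multinomial counts are negatively associated: non-decreasing functions of disjoint sets of counts have non-positive covariance (Joag-Dev and Proschan, 1983).

Second, let $N$ be binomial with parameters $(s,\pi)$, and let $1\le k\le s-1$ be an integer. Let $\Phi$ be the standard normal distribution function and $H(x,\pi)=x\log\frac x\pi+(1-x)\log\frac{1-x}{1-\pi}$. Zubkov and Serov (2013) show that $\mathbb P(N\le k)$ for $k\le s\pi$, and $\mathbb P(N\ge k)$ for $k\ge s\pi$, are at least $\Phi(-\sqrt{2sH(k/s,\pi)})$. When $k/s,\pi\le1/2$, Taylor's theorem for $H(\cdot,\pi)$ shows that this is at least

$$\Phi\Big(-\frac{|k-s\pi|}{\sqrt{s\,t(1-t)}}\Big),\qquad t=\min\{k/s,\pi\}. \tag{13}$$

*Proof of Lemma 5.* Put $\tau=sp$, and note that $p\le1/8$ and $p_h\le5/32$. If $\tau<2$, a given heavy label is missed with probability

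$$(1-p_h)^s\ge\exp\Big(-\frac{sp_h}{1-p_h}\Big)\ge e^{-3}>\delta.$$

Now assume $\tau\ge2$, and let $\sigma=(1+2\varepsilon)\sqrt{s/(C-2)}$. The condition $s<s_0$ says that $\varepsilon\sigma<y_\delta(q)+y_\delta(C)$. We can therefore write $\varepsilon=a+b$ with $a,b\ge0$, $a\sigma\le y_\delta(q)$ and $b\sigma\le y_\delta(C)$. Define

$$F_-=\{N_-\le(1-a)(1+2\varepsilon)\tau\},\qquad F_+=\{N_+>(1+b)\tau\}.$$

Since $1+b\ge(1+\varepsilon)(1-a)$, the draw is bad on $F_-\cap F_+$. The event $F_-$ is decreasing in the heavy counts, and $F_+$ is increasing in the light counts. Negative association gives $\mathbb P(F_-\cap F_+)\ge\mathbb P(F_-)\mathbb P(F_+)$. It suffices to show that each factor exceeds $\sqrt\delta$.

*One heavy label.* Take $k=\lfloor(1-a)(1+2\varepsilon)\tau\rfloor$. Because $(1-a)(1+2\varepsilon)\ge1$, we have $k\ge\lfloor\tau\rfloor\ge2$, and hence $\tau\le\sqrt{\tau k}+1$. The ratio in (13) is at most

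$$\frac{a(1+2\varepsilon)\tau+1}{\sqrt{k(1-p_h)}}\le a(1+2\varepsilon)\sqrt{\frac{\tau}{1-p_h}}+\frac{37/32}{\sqrt{27/16}}\le a\sigma+1.$$

So each heavy label witnesses $F_-$ with probability at least $\Phi(-y_\delta(q)-1)$.

*One light label.* Take $k=\lfloor(1+b)\tau\rfloor+1$, so that $k/s\le13p/8<1/2$. The ratio in (13) is at most

$$\frac{b\tau+1}{\sqrt{\tau(1-p)}}\le b\sigma+1.$$

So each light label witnesses $F_+$ with probability at least $\Phi(-y_\delta(C)-1)$.

*Combining the labels.* Consider either event, with $t=q$ for $F_-$ and $t=C$ for $F_+$. There are at least $t/2$ labels that can witness it. Put $y=y_\delta(t)$. If $y=0$, the event has probability at least $\Phi(-1)>0.15>\sqrt\delta$. If $y>0$, then

$$\Phi(-y-1)\ge\frac{e^{-(y+2)^2/2}}{\sqrt{2\pi}}\ge4e^{-(y+3)^2/2}=\frac{4\sqrt\delta}{t}.$$

By negative association, the probability that no label is a witness is at most the product of the individual probabilities, and so at most $e^{-2\sqrt\delta}$. This is less than $1-\sqrt\delta$ for $\delta\le1/50$. ∎

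*Proof of Theorem 2.* Let $\rho_{R,w}$ be the law of $Rz+wu$, where $z$ is a random label and $u$ is independent and uniform on $[0,1]$. For $w>0$ it has a density. The Gaussian kernel is strictly positive definite, so both preconditioners are almost surely defined when $s\ge q$. We will take $w$ small, then $R$ large, then $n$ large.

*The population operator.* From $\|K_x-K_{x'}\|\le\sqrt2\,|x-x'|$ we get

$$\Big\|\mathcal T-\sum_jp_jK_{Rj}\otimes K_{Rj}\Big\|\le3w. \tag{14}$$

The Gram matrix of the vectors $K_{Rj}$ tends to the identity as $R\to\infty$. Hence

$$\limsup_{R\to\infty}|\lambda_q^*-p|\le3w. \tag{15}$$

*A bad subsample.* Fix $s\in[q,s_0)$, a bad draw $z_1,\dots,z_s$, and distinct $u_1,\dots,u_s$. Put $x_i=Rz_i+wu_i$, and let $j$ be a heavy label with count $N_-$. Define

$$\Psi_{R,w}=\frac{\|\mathcal P_{s,q}^{1/2}\mathcal T\mathcal P_{s,q}^{1/2}\|}{\lambda_q^*},\qquad\theta_{R,w}=\langle K_{Rj},\mathcal P_{s,q}K_{Rj}\rangle.$$

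By (14) and $\mathcal P_{s,q}\preceq\mathcal I$, we have $\Psi_{R,w}\ge(p_h\theta_{R,w}-3w)/\lambda_q^*$.

The number $\theta_{R,w}$ depends only on the Gram matrix $G$ of $K_{Rj},K_{x_1},\dots,K_{x_s}$. It is continuous in $G$ wherever $\lambda_q'>0$: represent the vectors by the columns of $G^{1/2}$ and use (3).

As $R\to\infty$, the entries of $G$ between different labels tend to zero, and the other entries stay fixed. In the limit the block of $x_1,\dots,x_s$ is still invertible. So $\theta_{R,w}$ converges to its value $\theta_{\infty,w}$ at the limiting matrix. There are two cases.

* If $N_-=0$, the first vector is orthogonal to all the others in the limit, so $\theta_{\infty,w}=1$.
* If $N_->0$, let $w\to0$ as well. In this limit, vectors with equal labels coincide and vectors with different labels are orthonormal. So $\mathcal K'$ is diagonal, with the label frequencies as its entries. The heavy labels and the most frequent light label give $s\lambda_q'\ge\min\{N_-,N_+\}>0$. By continuity,
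$$\lim_{w\to0}\theta_{\infty,w}\ge\min\Big\{1,\frac{N_+}{N_-}\Big\}>\frac{1+\varepsilon}{1+2\varepsilon}.$$

In both cases, (15) gives $\liminf_{w\to0}\liminf_{R\to\infty}\Psi_{R,w}>1+\varepsilon$.

*Choice of $\rho$ and $n$.* By Lemma 5 and two applications of Fatou's lemma,

$$\liminf_{w\to0}\ \liminf_{R\to\infty}\ \mathbb P(\Psi_{R,w}>1+\varepsilon)>\delta.$$

There are finitely many integers $s\in[q,s_0)$. So one choice of $w>0$ and $R$ gives $\mathbb P(\Psi_{R,w}>1+\varepsilon)>\delta$ for all of them. Fix $\rho=\rho_{R,w}$.

As $n\to\infty$, the strong law of large numbers gives $\|\mathcal K-\mathcal T\|\to0$ almost surely, and so $\nu_1/\lambda_q\to\Psi_{R,w}$. Proposition 1 and Fatou's lemma give $\mathbb P(\kappa_{s,q}>(1+\varepsilon)\kappa_q)>\delta$ for all large $n$.

By (15), the choice of $w$ and $R$ can also make $C_{K,q}=1/\lambda_q^*$ arbitrarily close to $C$. To ensure $C_{K,q}\le C$, run the construction with a slightly smaller $C'\in(4q,C)$. Since $s_0$ is continuous in $C$, this loses no integer $s<s_0$. ∎

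## 8 CONCLUSION

A subsampled spectral preconditioner matches the exact one up to a factor $1+\varepsilon$ with $\Theta(C\varepsilon^{-2}\log(C/\delta))$ points in the worst case, whatever the size of the training set. Under common spectral assumptions, a number of points nearly linear in the level $q$ is enough.

The leading constant is $4$ in the worst case over $q$. We have not determined it for every individual $q$. When $\log(C/q)$ is comparable to $\log(C/\delta)$, our bounds place the asymptotic coefficient of $C\varepsilon^{-2}\log(C^2/\delta)$ between $1$ and $4$. The lower bound concerns the preconditioner (3) with indices chosen independently of the data, so it leaves room for gains from adaptive sampling.
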